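\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newcommand{\dproof}{\noindent {Proof.} \quad}
\newcommand{\fproof}{\hfill $\square$ \bigskip}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{problem}[definition]{Problem}
\newtheorem{coro}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\hold}{\mathrm{hold}}
\newcommand{\rev}{\mathrm{rev}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\size}{size}

\begin{document}
\title{A sharp small-noise lower bound for an exponential utility insider who observes only her wealth}
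\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An insider with exponential utility trades in a Black--Scholes market with constant coefficients. She knows her initial wealth and the stock price at a date strictly after her horizon. As in a problem of Draouil and \O ksendal, she does not see current prices, but only her own wealth, corrupted by white noise. We allow negative wealth and let the normalized noise level $\eps$ tend to zero. We prove:
\begin{itemize}
\item[(i)] The smallest possible loss, relative to full observation, is asymptotic to $(\eps\log(1/\eps))^{3/4}$ times an explicit constant, which is a weighted expected local time.
\item[(ii)] Portfolios with a loss of this order must overshoot. On paths where the ideal position changes sign, they depart from it at some time by more than a negative power of $\log(1/\eps)$, except on an event of vanishing probability.
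\end{itemize}
The first part of the paper proves the lower bound for all admissible portfolios. The second part constructs a portfolio attaining it, which passes from long to short by first increasing its long position. As an example, we show that using the conditional mean of the ideal position causes a loss of larger order than $\eps^{2/3}$.
\end{abstract}

\section{Introduction}
Let the wealth $X(t)=X^\pi(t)$ of a trader and her observation process $R(t)$ be given by
\begin{itemize}
\item (Wealth process)
\begin{equation}\label{wealth}
dX(t)=\pi(t)[\alpha\,dt+\beta\,dv(t)];\quad t\in[0,T],\qquad X(0)=x_0.
\end{equation}
\item (Observation process)
\begin{equation}\label{obs}
dR(t)=X(t)\,dt+\lambda\,dw(t);\quad t\in[0,T],\qquad R(0)=0.
\end{equation}
\end{itemize}
Here $v$ and $w$ are independent Brownian motions under a probability $P$, with augmented filtration $\mathbb F=\{\mathcal F_t\}$, and $x_0,\alpha\in\mathbb R$ and $\beta,\lambda>0$ are constants. The control $\pi(t)$ is the amount held in a stock with drift $\alpha$ and volatility $\beta$. From time $0$ the trader knows
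\[
Z=v(T_0),\qquad\text{where }\Delta:=T_0-T>0 .
\]
Her utility function is $U(x)=-e^{-\gamma x}$, with $\gamma>0$. This is a version of the noisy observation insider portfolio problem of Draouil and \O ksendal \cite[Section 8.2]{DO2}. There $\lambda=1$, the initial wealth has a density, and wealth must stay positive. Remark \ref{rem} explains why we drop the last requirement.

Let $g_t$ be the centred Gaussian density with variance $t$. The Donsker delta functional of $Z$ satisfies $\E_P[\delta_Z(z)|\mathcal F_T]=g_\Delta(z-v(T))$, which is the conditional density of $Z$; see \cite{DO1}. As in \cite{DO1}, \cite{DO2}, we fix the value $z$ of $Z$ and use the \emph{performance functional}
\begin{equation}
j(\pi)=\E_P\big[U(X^\pi(T))\,g_\Delta(z-v(T))\big].
\end{equation}
Up to a positive constant, this is the expected utility under $P_z=P(\,\cdot\,|Z=z)$. Define the martingale measure $Q$ by $dQ=\exp(-\frac\alpha\beta v(T)-\frac{\alpha^2}{2\beta^2}T)\,dP$. The measures $P$, $P_z$ and $Q$ are equivalent on $\mathcal F_T$. \emph{The symbol $\E$ without a subscript always refers to $Q$.}

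A \emph{portfolio} is an $\mathbb F$-progressive process $\pi$ with $\E\int_0^T\pi^4dt<\infty$. It is \emph{admissible}, written $\pi\in\mathcal A$, if it is also progressive for the augmented filtration $\{\cR_t\}$ of the process $R$ which it produces. Let $j^*$ be the supremum of $j$ over all portfolios, and define the \emph{loss}
\[
\cL(\pi)=\log\big(j(\pi)/j^*\big)\ge0 .
\]
Thus $\cL(\pi)/\gamma$ is the extra initial capital needed to match a fully observing insider.

\begin{problem}
Find the behaviour of $\inf_{\pi\in\mathcal A}\cL(\pi)$ as $\eps:=\gamma\Delta\lambda\to0$, for fixed $\alpha,\beta,T,T_0,z$.
\end{problem}

Put $y=z+\alpha T_0/\beta$ and
\begin{equation}\label{Theta}
\Theta=\frac{2^{3/4}}3\int_0^T(T-t)^{3/8}g_t(y)\,dt .
\end{equation}
Our main result (Theorem \ref{main}) is that
\begin{equation}\label{result}
\inf_{\pi\in\mathcal A}\cL(\pi)=\Big(\frac{\Theta}{2\Delta^2}+o(1)\Big)\Big(\eps\log\frac1\eps\Big)^{3/4}.
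\end{equation}
In \cite{DO2} the portfolio problem is approached through a maximum principle and a backward SPDE, and its value is not estimated. Formula \eqref{result} gives, to leading order, the best that any method can achieve in the present setting.

Informally, the reason for \eqref{result} is as follows. The trader learns about the price only through her position, and price moves which occur while she holds nothing are lost to her for good. Changing the sign of the position is therefore costly. A cheapest way is to enlarge the position sharply, reverse it, and shrink it again. This adds $k=\eps\log(1/\eps)\sqrt{T-t}$ to the integrated squared tracking error. If she postpones reversals until the ideal position leaves a band $(-h,h)$, she pays $h^3/12+k/(2h)$ per unit of local time at $0$. The minimum over $h$ is $(2k)^{3/4}/3$.

For insiders with full observation we refer to \cite{PK}, \cite{ABS}, \cite{DO1} and the recent paper \cite{YS}. In \cite{DMN} the insider does not know the drift, but she sees prices, so her trades do not affect her information. Filtering with anticipating initial data is treated in \cite{LLT}. That a control may serve to acquire information is the classical dual effect \cite{BT}. The closest results on it known to us are \cite{SCJFD} and \cite{MZ}, for discrete time linear-quadratic systems with bilinear observations. The first shows that separation of estimation and control fails. The second shows that small actions can starve the filter, and that in a range of parameters probing gains an amount linear in the horizon. Neither determines the small-noise asymptotics of the optimal cost, and we know of no earlier rate for the problem above.

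Two ideas that we use come from elsewhere. Reducing a utility loss to a tracking problem is standard for small trading costs; see \cite{CRT}, where sharp lower bounds are given for an observed target and prescribed costs. Hysteresis bands for a small switching cost, found by smooth fit, are studied in \cite{Di}. In our problem trading is free, and the main work is to derive the switching cost from the filter.

\section{Reducing the insider problem to a tracking problem}
Put $Y(t)=z-v(t)+\frac\alpha\beta(T_0-t)$. Under $Q$ this is a Brownian motion started at $y$ and independent of $w$. We have $dX=-\beta\pi\,dY$, and completing the square gives
\begin{equation}\label{density}
g_\Delta(z-v(T))\,dP=\text{const}\cdot e^{-Y(T)^2/(2\Delta)}\,dQ\quad\text{on }\mathcal F_T .
\end{equation}
Define
\[
u=\gamma\beta\Delta\pi,\qquad M(t)=\frac1\Delta\int_0^t(u-Y)\,dY .
\]
Since $Y(T)^2=y^2+T+2\int_0^TY\,dY$, the quantity $j(\pi)$ is a fixed negative multiple of $\E e^{M(T)}$. By Jensen's inequality the optimal portfolio under full observation is $\pi^*=Y/(\gamma\beta\Delta)$, i.e.\ $u=Y$, and
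\begin{equation}\label{loss}
\cL(\pi)=\log\E e^{M(T)} .
\end{equation}
From now on we write $X$, $R$ and $w$ for $-\gamma\Delta(X-x_0)$, $-\gamma\Delta(R-x_0t)$ and $-w$. This does not change $\cR_t$, and the system becomes
\begin{equation}\label{system}
dX=u\,dY,\qquad dR=X\,dt+\eps\,dw,\qquad X(0)=R(0)=0 .
\end{equation}

Let $\pi\in\mathcal A$. The conditionally Gaussian filtering theorem \cite[Theorems 12.6 and 12.7]{LS} applies, because $u$ is a nonanticipating functional of $R$ and $\E\int_0^Tu^4dt<\infty$. It states that under $Q$ the pair $(Y(t),X(t))$ is Gaussian given $\cR_t$, and that
\[
A=\mathrm{Var}(Y(t)|\cR_t),\qquad b=\eps^{-1}\mathrm{Cov}(Y(t),X(t)|\cR_t),\qquad c=\eps^{-1}\mathrm{Var}(X(t)|\cR_t)
\]
start at $0$ and solve
\begin{equation}\label{riccati}
\dot A=1-b^2,\qquad \eps\dot b=u-bc,\qquad \eps\dot c=u^2-c^2 .
\end{equation}
Moreover, $\hat Y(t)=\E[Y(t)|\cR_t]$ is a continuous $\cR_t$-martingale with $d\langle\hat Y\rangle=b^2dt$.

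By \eqref{riccati}, $c(t)>0$ exactly when $\int_0^tu^2ds>0$. Put $\zeta=1-ub/c$ where $c>0$, and $\zeta=0$ elsewhere. Where $c>0$ we have $A-\eps b^2/c\ge0$ by the Cauchy--Schwarz inequality, and \eqref{riccati} gives $\frac d{dt}(A-\eps b^2/c)=\zeta^2$. Hence
\begin{equation}\label{lost}
A(t)\ge\int_0^t\zeta(s)^2ds .
\end{equation}
So $\zeta^2$ is a rate at which information about the price is permanently lost.

\begin{remark}\label{rem}\rm
(a) Given $\cR_T$, terminal wealth is a nondegenerate Gaussian variable on $\{\int_0^Tu^2dt>0\}$. In our setting the positivity constraint of \cite[Section 8.2]{DO2} would therefore leave only $\pi=0$.

(b) We do not use the Zakai reduction in \cite[Theorem 7.2]{DO2}. It replaces $Z$ by a parameter without conditioning the law of $v$, and this is not valid for $Z=v(T_0)$. Indeed, for $\alpha=0$ it makes wealth a martingale, so that the value would be at most $U(x_0)$. But $\pi=a\sgn Z$ does strictly better for small $a>0$, since $\E_P[v(T)\sgn Z]>0$.
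\end{remark}

\section{A test function for switching}
We write $\ell=\log(1/\eps)$ and always take $\eps$ small enough. Constants $C$ may depend on all fixed data, but not on $\eps$. Terms written $o(\cdot)$ are deterministic and uniform in time.

Let $\delta=\delta(\eps)\to0$ be positive, and let $\theta$ be a fixed positive $C^1$ function on a compact interval $[0,T_1]$. Put
\begin{equation}\label{kh}
k(t)=\delta^{4/3}\sqrt{\theta(t)},\qquad h(t)=(2k(t))^{1/4},\qquad W(t,x)=h(t)^4W_0(x/h(t)).
\end{equation}
Here $W_0$ is the odd function equal to $x^4/12-x/3$ on $[0,1]$ and to $-1/4$ on $[1,\infty)$. Its derivative is Lipschitz, so the It\^o formula applies to $W$. We have
\begin{equation}\label{W}
\begin{gathered}
W_{xx}=x|x|\one_{|x|<h},\qquad W=-\tfrac k2\sgn x\ \text{ for }|x|\ge h,\\
|W|\le k/2,\qquad |W_t|\le C\delta^{4/3},\qquad |W_x|\le C\delta .
\end{gathered}
\end{equation}
Define $\Lambda(t)=\frac12\int_0^tY^2\one_{|Y|<h}\,ds$. Since $\frac12\int_{-h}^hx^2dx=h^3/3$, dominated convergence gives
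\begin{equation}\label{occ}
\frac{\E\Lambda(T_1)}{\delta}\to\frac{2^{3/4}}3\int_0^{T_1}\theta(t)^{3/8}g_t(y)\,dt .
\end{equation}
Let $\tau_a\le\tau_b\le T_1$ be $\mathbb F$-stopping times. By Tanaka's formula, the expected local time of $Y$ at any level between them is at most $(\E[\tau_b-\tau_a])^{1/2}$. Therefore
\begin{equation}\label{tanaka}
\E[\Lambda(\tau_b)-\Lambda(\tau_a)]\le C\delta\,(\E[\tau_b-\tau_a])^{1/2}.
\end{equation}

\section{A lower bound for all admissible portfolios}
In this section and the next we consider $\pi=\pi_\eps\in\mathcal A$, along a sequence $\eps\to0$, such that
\begin{equation}\label{standing}
\cL(\pi_\eps)=O(\delta),\qquad\text{where }(\eps\ell)^{3/4}\le\delta\le\eps^{2/3}.
\end{equation}
Fix $T_1\in(0,T)$ and put
\begin{equation}\label{rH}
r=\ell\delta^{1/3},\qquad H=\eps\delta^{-4/3}\ell^{-4}.
\end{equation}
Note that $h=o(r)$ and $\ell r\le H$. We first split the loss into a tracking error near $Y=0$ and the price of the lost information.

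\begin{lemma}\label{split}
There are $\mathbb F$-stopping times $\tau\le T_1$ with $Q(\tau<T_1)\to0$, $\E\int_0^\tau A\,dt\le C\delta$ and
\begin{equation}\label{J}
J:=\E\int_0^\tau\big\{(u-Y)^2\one_{|Y|\le r}+(T-t)\zeta^2\big\}dt\le(2\Delta^2+o(1))\,\cL(\pi).
\end{equation}
\end{lemma}
\dproof
The process $e^M-1-M$ is a nonnegative submartingale with terminal mean $e^{\cL(\pi)}-1$. Let $\tau'=\inf\{t:M(t)\le-1/\ell\}$ and $G=\{\tau'\le T\}$. Doob's inequality gives $Q(G)\le C\ell^2\delta$. The It\^o formula and localization give
\begin{equation}\label{quad}
\E\int_0^{\tau'\wedge T}(u-Y)^2dt\le2\Delta^2e^{1/\ell}(e^{\cL(\pi)}-1)=(2\Delta^2+o(1))\,\cL(\pi).
\end{equation}
Define the $\cR_t$-stopping time $\tau''=T_1\wedge\inf\{t:Q(G|\cR_t)\ge1/\ell\}$, and put $\tau=\tau'\wedge\tau''$. By Doob's inequality again, $Q(\tau<T_1)\le C\ell^3\delta\to0$.

Given $\cR_t$, the variable $u(t)-Y(t)$ is Gaussian with variance $A(t)$. Its conditional fourth moment is at most three times the square of its conditional second moment. So for any event $F$ the Cauchy--Schwarz inequality gives
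\begin{equation}\label{gauss}
\E[(u(t)-Y(t))^2\one_{F^c}|\cR_t]\ge\big(1-\sqrt{3Q(F|\cR_t)}\big)^+A(t).
\end{equation}
Taking $F=G$ and using \eqref{quad}, we get $\E\int_0^{\tau''}A\,dt\le C\delta$.

Next take $F=F_t=G\cup\{|Y(t)|\le r\}$. On $\{s<t\wedge\tau''\}$ we have $Q(F_t|\cR_s)\le1/\ell+r/\sqrt{t-s}$. We insert \eqref{lost} in \eqref{gauss}, condition on $\cR_s$ and use Jensen's inequality. This gives
\[
\E[(u(t)-Y(t))^2\one_{F_t^c}]\ge\E\int_0^{t\wedge\tau''}\zeta(s)^2\Big(1-\Big(\frac3\ell+\frac{3r}{\sqrt{t-s}}\Big)^{1/2}\Big)ds .
\]
Integrating over $t\in[0,T]$ and using $\tau\le\tau''\le T_1<T$, we obtain
\[
\E\int_0^{\tau'\wedge T}(u-Y)^2\one_{|Y|>r}\,dt\ge(1-o(1))\,\E\int_0^\tau(T-s)\zeta(s)^2ds .
\]
Together with \eqref{quad} this proves \eqref{J}.
\fproof

In particular $\E\int_0^\tau\zeta^2dt\le C\delta$. Next we show that $|b|$ is rarely much below $1$.

\begin{lemma}\label{gain}
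Let $\tau_0=\tau\wedge\inf\{t:b(t)^2\ge\frac12,\ A(t)\le\ell\delta\}$ and $\cB=\{|b|\le1-1/\ell\}$. Then $\E\tau_0\to0$ and $\E\int_{\tau_0}^\tau\one_\cB\,dt\le C\ell^3\delta$.
\end{lemma}
\dproof
Before $\tau_0$ we have $\dot A>\frac12$ whenever $A\le\ell\delta$, and so $A(t)\ge\min(t/2,\ell\delta)$. Hence $\ell\delta(\E\tau_0-2\ell\delta)\le\E\int_0^\tau A\,dt\le C\delta$. This proves the first claim.

Suppose $\tau_0<\tau$. Then $c>0$ on $[\tau_0,\tau]$. Put $\xi=(1-|b|)^+$ and $a=u\sgn(b)/c$, so that $\zeta=1-a|b|$. By \eqref{riccati}, for a.e.\ $t$,
\[
\frac d{dt}\frac{\eps\xi^2}c=-2\xi(a-|b|)+\xi^2(1-a^2)=2\xi\zeta-\xi^2(1+a)^2 .
\]
(This also holds on $\{b=0\}$, where $\dot b=u=0$ a.e.) If $a\ge0$, the right hand side is at most $2\zeta^2-\xi^2/2$. If $a<0$, then $\zeta\ge1\ge\xi$, and it is at most $3\zeta^2-\xi^2/2$. At time $\tau_0$ we have $\eps\xi^2/c\le2\eps b^2/c\le2A\le2\ell\delta$. Therefore
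\[
\int_{\tau_0}^\tau\xi^2dt\le4\ell\delta+6\int_0^\tau\zeta^2dt .
\]
Since $\one_\cB\le\ell^2\xi^2$, the second claim follows.
\fproof

We now attach to the portfolio a process $\phi\in[-1,1]$ which plays the role of its sign. Let $m_1=10H$, and let $m_0$ be either $\ell r$ or $5H$. Let $\psi_1(b)$ be $b/(1-1/\ell)$, truncated to $[-1,1]$. Let $\psi_2(m)$ be $1$ for $m\le m_0$, $0$ for $m\ge m_1$, and affine in $\log m$ in between. On $[\tau_0,\tau]$, when $\tau_0<\tau$, put
\[
m=c/|b|\in(0,\infty],\qquad \phi=\psi_1(b)\psi_2(m).
\]
Then $\phi$ is absolutely continuous. Where $b\ne0$, \eqref{riccati} gives
\[
|u|=m|1-\zeta|,\qquad \eps\frac d{dt}\log m=-\frac{u\zeta}b,\qquad \eps|\dot b|\le m(1+|\zeta|+b^2).
\]
It follows that
\begin{equation}\label{phidot}
\frac k2|\dot\phi|\le\frac{km_1}\eps(2+|\zeta|)\one_\cB+\bar k\,|u\zeta|\one_{m\ge m_0},
\qquad \bar k:=\frac{k}{2\eps(1-1/\ell)\log(m_1/m_0)} .
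\end{equation}
The first term is at most $C\ell^{-4}(\one_\cB+\zeta^2)$. By the two lemmas, its expected integral over $[\tau_0,\tau]$ is $o(\delta)$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-\frac12,\frac12]$ and supported in $[-1,1]$. Let $\tau_1\in[\tau_0,\tau]$ be a stopping time. Apply the It\^o formula to $\phi\,W(t,Y)\chi(Y/r)$ on $[\tau_0,\tau_1]$. The boundary terms and the term with $W_t$ are $O(\delta^{4/3})$. Derivatives of $\chi$ occur only where $W_x=0$, and they contribute at most
\[
C\delta^{4/3}r^{-2}\,\E\int_0^T\one_{|Y|\le r}\,dt\le C\delta/\ell .
\]
Hence, by \eqref{W},
\[
\E\int_{\tau_0}^{\tau_1}\tfrac12\phi Y|Y|\one_{|Y|<h}\,dt\le\E\int_{\tau_0}^{\tau_1}\tfrac k2|\dot\phi|\one_{|Y|\le r}\,dt+o(\delta).
\]
Put $\Psi=\frac12(Y^2-\phi Y|Y|)\in[0,Y^2]$. Using \eqref{phidot} we arrive at
\begin{equation}\label{key}
\E[\Lambda(\tau_1)-\Lambda(\tau_0)]\le\E\int_{\tau_0}^{\tau_1}\big\{\Psi+\bar k|u\zeta|\one_{m\ge m_0}\big\}\one_{|Y|\le r}\,dt+o(\delta).
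\end{equation}

We claim that if $|Y|\le r$ and $|u|<m_0/2$, then
\begin{equation}\label{smallu}
\Psi+\bar k|u\zeta|\one_{m\ge m_0}\le(u-Y)^2+o(1)\zeta^2+r^2\one_\cB .
\end{equation}
If $|\zeta|\ge\frac12$, the left hand side is at most $(4r^2+\bar km_0)\zeta^2$, and $\bar km_0\le C\ell^{-4}$. If $|\zeta|<\frac12$, then $ub>0$ and $m<2|u|<m_0$. Outside $\cB$ we then have $\phi=\sgn u$, so that $\Psi=Y^2\one_{uY<0}\le(u-Y)^2$. On $\cB$ we use $\Psi\le r^2$. This proves \eqref{smallu}. By the two lemmas, the last two terms in \eqref{smallu} have expected integral $o(\delta)$.

\begin{theorem}[Lower bound]\label{lower}
In the setting of Section 1,
\[
\liminf_{\eps\to0}\ (\eps\ell)^{-3/4}\inf_{\pi\in\mathcal A}\cL(\pi)\ge\frac{\Theta}{2\Delta^2}.
\]
\end{theorem}
\dproof
It suffices to consider sequences satisfying \eqref{standing} with $\delta=(\eps\ell)^{3/4}$. Choose $\theta(t)=T-t$, $m_0=\ell r$ and $\tau_1=\tau$. Then $k=\eps\ell\sqrt\theta$ and $\log(m_1/m_0)=(\frac14+o(1))\ell$, so $\bar k=(2+o(1))\sqrt\theta$. If $|Y|\le r$ and $|u|\ge m_0/2$, then $|Y|\le2|u|/\ell$, and therefore
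\[
\Psi+\bar k|u\zeta|\le Y^2+(1+o(1))(u^2+\theta\zeta^2)\le(1+o(1))\big\{(u-Y)^2+\theta\zeta^2\big\}.
\]
With \eqref{key} and \eqref{smallu} this gives $\E[\Lambda(\tau)-\Lambda(\tau_0)]\le J+o(\delta)$. Since $\E\tau_0\to0$ and $\E[T_1-\tau]\to0$, we get from \eqref{tanaka} and \eqref{J} that
\[
\E\Lambda(T_1)\le2\Delta^2\cL(\pi)+o(\delta).
\]
Now use \eqref{occ}, and then let $T_1\uparrow T$.
\fproof

\section{Portfolios which do not overshoot}
The inequality \eqref{key} also shows that a portfolio which stays uniformly close to the ideal one cannot have a small loss.

\begin{theorem}[Overshooting is necessary]\label{over}
Assume \eqref{standing}, fix $T_1\in(0,T)$ and let $H=\eps\delta^{-4/3}\ell^{-4}$. Then
\[
P_z\big(Y\text{ has a zero in }[0,T_1],\text{ and }|u-Y|\le H\text{ a.e.\ on }[0,T_1]\big)\to0 .
\]
In particular, if $\cL(\pi_\eps)=O((\eps\ell)^{3/4})$, this holds with $H=\ell^{-5}$.
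\end{theorem}
\dproof
Let $F_\eps$ be the event that $|u-Y|\le H$ a.e.\ on $[0,T_1]$. Choose a constant $\theta\equiv K$, and take $m_0=5H$ and
\[
\tau_1=\tau\wedge\inf\Big\{t\ge\tau_0:\int_{\tau_0}^t\one_{|u-Y|>H}\,ds>0\Big\}.
\]
For a.e.\ $t\in[\tau_0,\tau_1]$ with $|Y|\le r$ we have $|u|\le2H<m_0/2$. So \eqref{key} and \eqref{smallu} give $\E[\Lambda(\tau_1)-\Lambda(\tau_0)]\le J+o(\delta)$. On $F_\eps$ we have $\tau_1=\tau$, and by \eqref{tanaka} we obtain
\[
\E[\one_{F_\eps}\Lambda(T_1)]\le J+o(\delta).
\]
Let $L$ be the local time of $Y$ at $0$ up to $T_1$. Then $\Lambda(T_1)/\delta\to\frac132^{3/4}K^{3/8}L$ a.s., and in $L^1$ because the means converge. The finite number $\limsup J/\delta$ does not depend on $K$. Letting $K\to\infty$, we conclude that $\E[\one_{F_\eps}L]\to0$. Now $L>0$ a.s.\ on the event that $Y$ has a zero in $[0,T_1]$. So the assertion holds under $Q$, and hence under $P_z$.
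\fproof

\section{A portfolio which attains the lower bound}
Fix $\mu\in(0,1)$. In this section $\delta=(\eps\ell)^{3/4}$, and $k,h,W$ are given by \eqref{kh} with $\theta(t)=T-t+\mu$ on $[0,T]$. Put
\[
\rho=\eps^{1/4}\ell^{1/8},\qquad\kappa=\ell^{-1/4},\qquad s_0=\eps/\rho^2,\qquad\nu=1+\mu^{-1/2},\qquad q(x)=\sqrt{\rho^2+(x^+)^2}.
\]
These choices ensure that
\begin{equation}\label{scales}
\rho=o(h),\qquad\frac{\eps}{\kappa\rho}=o(\delta),\qquad h^2\le\ell s_0,\qquad\frac{\ell s_0^2}{\kappa}=o(\eps\ell).
\end{equation}

\subsection{Construction of the portfolio}
The trader keeps a sign $\sigma\in\{-1,1\}$ and two absolutely continuous processes $f$ and $p$. She estimates $X$ and $Y$ by
\begin{equation}\label{estim}
d\tilde X=\frac{\nu p}\eps(dR-\tilde X\,dt),\quad\tilde X(0)=0;\qquad\tilde Y(t)=y+f(t)\tilde X(t)-\int_0^t\dot f\,dR .
\end{equation}
She alternates between two kinds of phases. She starts with a holding phase, with $\sigma y\ge0$ and $p(0)=q(|y|)$.
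\begin{itemize}
\item (Holding phase) With $\tilde q=q(\sigma\tilde Y)$, put
\begin{equation}\label{holding}
u=\sigma p,\qquad f=1/u,\qquad\eps\dot p=\kappa p^2\,\frac{\tilde q-p}{1+p+\tilde q}.
\end{equation}
The phase ends, possibly at once, when $\sigma\tilde Y(t)\le-h(t)+\rho$.
\item (Reversal) At the starting time $t_i$, replace $\sigma$ by $-\sigma$. Then put
\begin{equation}\label{reversal}
\begin{gathered}
\eps\sqrt{\theta(t_i)}\,\dot f=\frac{\sigma}{\max(|f|,1)},\qquad u=\frac{\sgn f}{\max(|f|,1)},\\
1/p=\max\big(|f|,\min(1/p(t_i),1)\big).
\end{gathered}
\end{equation}
The phase ends when $f=\sigma/\rho$. At that time $p=\rho$ and $u=\sigma\rho$.
\end{itemize}
Thus in a reversal from a small position, $|u|$ rises to $1$, then $u$ changes sign, and then $|u|$ falls to $\rho$. In all phases
\begin{equation}\label{bounds}
p\ge\rho,\qquad|u|\le p,\qquad|f|\le1/p,\qquad0\le fu\le1,\qquad\eps\Big|\frac d{dt}\frac1p\Big|\le\eps|\dot f|\le\nu-1 .
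\end{equation}
A complete reversal lasts between $s_0/C$ and $Cs_0$, and $fu\neq1$ only during a part of it of length at most $C\eps$. Over the $i$th reversal,
\begin{equation}\label{cost}
\int u^2dt=\theta(t_i)\int\eps^2\dot f^2dt\le\eps\sqrt{\theta(t_i)}\int_{-1/\rho}^{1/\rho}\frac{dx}{\max(|x|,1)}\le\frac{k(t_i)}2 .
\end{equation}
Let $n$ be the number of reversals begun in $[0,T]$, and let $S=\sum_{i\le n}k(t_i)$. Then
\begin{equation}\label{n}
ns_0\le C,\qquad n\eps\ell\le CS,\qquad S\le C\rho^2\ell=o(1).
\end{equation}

To analyse \eqref{estim}, put $\eta=(X-\tilde X)/p$ and $\bar Y=\tilde Y+f(X-\tilde X)$. Then $|\bar Y-\tilde Y|\le|\eta|$. Integration by parts and \eqref{system} give
\begin{equation}\label{barY}
d\bar Y=fu\,dY-\eps\dot f\,dw,\qquad d\eta=-a\eta\,dt+\frac up\,dY-\nu\,dw,
\end{equation}
where $a=p(\nu/\eps-\frac d{dt}\frac1p)\ge\rho/\eps$ by \eqref{bounds}.

In a holding phase the equations have locally Lipschitz coefficients. In a reversal, $f,u,p$ are determined by the data at time $t_i$. So the system has a unique strong solution up to explosion. Since \eqref{estim}--\eqref{reversal} are driven by $R$ alone, $u$ is $\cR_t$-progressive. By \eqref{barY}, $\bar Y$ and $\eta$ have bounded diffusion coefficients, and the drift of $\eta$ points to $0$. Also $\rho\le p\le1+\sup|\tilde Y|$. Hence there is no explosion and $\sup|u|$ has all moments. The portfolio $\pi_\eps=u/(\gamma\beta\Delta)$ is therefore admissible.

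We write $\int_\hold$ and $\int_\rev$ for integrals over the two kinds of phases in $[0,T]$. In holding phases $dt\le d\langle\bar Y\rangle$ and $\eps|\dot f|\le\kappa$. The martingale $N=Y-\bar Y$ has $d\langle N\rangle=((1-fu)^2+\eps^2\dot f^2)dt$. So by \eqref{cost} and \eqref{n},
\begin{equation}\label{clock}
\langle N\rangle(T)+\sup_{t\le T}|\langle\bar Y\rangle(t)-t|\le CS+2\int_\hold\eps^2\dot f^2dt\le o(1).
\end{equation}

\subsection{Rules for exponential moments}
For a family $\Xi=\Xi_\eps$ of random variables, define
\[
\size(\Xi)=\sup_{K>0}\ \limsup_{\eps\to0}\frac1{K\delta}\log\E e^{K\Xi}.
\]
We call $\Xi$ \emph{negligible} if $\size(\Xi)\le0$. The size is monotone and positively homogeneous, and it is subadditive by the Cauchy--Schwarz inequality. If $\Xi\ge0$ has finite size, then $o(1)\Xi$ is negligible.

\begin{lemma}\label{rules}
Let $\cM=\cM_\eps$ be continuous local martingales starting at $0$.
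\begin{itemize}
\item[(a)] If $\langle\cM\rangle(T)$ is negligible, so is $\cM(T)$.
\item[(b)] If $0\le\Xi\le\Xi'+\cM(T)$ and $\langle\cM\rangle(T)\le o(1)\Xi$, then $\size(\Xi)\le\size(\Xi')$.
\item[(c)] If $Q(G)=O(\eps^2)$ and $\E e^{K\Xi}=O(1)$ for each $K>0$, then $\one_G\Xi$ is negligible.
\item[(d)] Let $B$ be a Brownian motion and $\Xi=\int_0^{T+\mu}\varphi(t,B(t))dt$, where $\varphi\ge0$ is deterministic and $\sup_t\int\varphi(t,x)dx\le a_\eps$. Then $\E\Xi\le Ca_\eps$ and $\E\Xi^2\le Ca_\eps^2$. If $a_\eps=O(\delta)$, then $\size(\Xi)\le\limsup\E\Xi/\delta$.
\end{itemize}
\end{lemma}
\dproof
(a) follows from $\E e^{K\cM(T)}\le(\E e^{2K^2\langle\cM\rangle(T)})^{1/2}$.

(b) Write $\langle\cM\rangle(T)\le a_\eps^2\Xi$ with $0<a_\eps\to0$. By the exponential supermartingale inequality, $\Xi''=\cM(T)-\langle\cM\rangle(T)/a_\eps$ is negligible. Now use $(1-a_\eps)\Xi\le\Xi'+\Xi''$.

(c) We have $\E e^{K\one_G\Xi}\le1+(Q(G)\E e^{2K\Xi})^{1/2}=1+O(\eps)$.

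(d) The expected remaining integral from any time and starting point is at most $Ca_\eps$. By the Markov property this gives Kac's moment bound $\E\Xi^j\le j!\,(Ca_\eps)^{j-1}\E\Xi$. Summing the exponential series proves the last claim.
\fproof

By the Dambis--Dubins--Schwarz theorem, $\bar Y(t)=B(\langle\bar Y\rangle(t))$ for a Brownian motion $B$ started at $y$. By \eqref{clock} and (d), for deterministic $\varphi=\varphi_\eps\ge0$,
\begin{equation}\label{thin}
\int_0^T\varphi(\bar Y)\,d\langle\bar Y\rangle\ \text{ is negligible whenever }\int_{\mathbb R}\varphi(x)dx=o(\delta).
\end{equation}

\subsection{The loss of the portfolio}
\emph{Step 1: the error in the wealth estimate.} The It\^o formula for $\eta^2$ gives
\[
\int_0^T\eta^2dt\le C\eps/\rho+\cM(T),\qquad\langle\cM\rangle(T)\le C(\eps/\rho)^2\int_0^T\eta^2dt .
\]
So $\int_0^T\eta^2dt$ is negligible, by \eqref{scales} and (b).

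Put $s=\eps/\rho\le s_0$ and $\bar\nu=1+\nu^2$. By \eqref{barY} and the inequality $(1-x)e^{x/2}\le1$ for $x\ge0$, the process $\exp(\eta^2/(2\bar\nu s))$ has drift at most $1/(2s)$. Hence
\[
Q(\sup|\eta|\ge x)\le\Big(1+\frac T{2s}\Big)e^{-x^2/(2\bar\nu s)}.
\]
Let $C_1s_0$ bound the total length of two reversals, and put
\[
\Gamma=\sup_t|\eta(t)|+\sup_{|t-t'|\le C_1s_0}|\bar Y(t)-\bar Y(t')| .
\]
The exponential martingale inequality, applied on $O(1/s_0)$ intervals, now gives $Q(\Gamma\ge x)\le C\eps^{-1}e^{-x^2/(Cs_0)}$. Hence for a large constant $C_2$ the event
\[
G=\{\sup|\eta|>\rho\}\cup\{\Gamma^2>C_2\ell s_0\}
\]
has probability $O(\eps^2)$. Since $\ell s_0/\kappa\to0$, the same tail bound gives $\E e^{K\Gamma^2/\kappa}=O(1)$ for each $K$.

\medskip
\emph{Step 2: the number of reversals.} Put $D=\int_\hold\bar Y^2\one_{-h<\sigma\bar Y<0}\,dt$. We show that
\begin{equation}\label{SD}
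\size(S+D)\le\Theta_\mu:=\frac{2^{3/4}}3\int_0^{T+\mu}(T+2\mu-t)^{3/8}g_t(y)\,dt .
\end{equation}
Outside $G$ we have $\sigma(t_i-)\bar Y(t_i)\le-h(t_i)+2\rho$. As $\rho=o(h)$, the jump of $\sigma W(t,\bar Y)$ at $t_i$ is then at most $-(1-o(1))k(t_i)$. On $G$ the jumps add up to at most $S\le1-S$. So the It\^o formula and \eqref{W} give
\[
(1-o(1))S\le\frac12\int_0^T\sigma\bar Y|\bar Y|\one_{|\bar Y|<h}\,d\langle\bar Y\rangle+C\eps\ell+\one_G+\cM(T),
\]
with $\langle\cM\rangle(T)\le C\delta^2$. The last three terms are negligible, by (a) and (c). We add $D$ and use $\frac12\sigma x|x|+x^2\one_{\sigma x<0}=\frac12x^2$. Up to a negligible term, $(1-o(1))(S+D)$ is then at most
\[
\frac12\int_0^T\bar Y^2\one_{|\bar Y|<h}\,d\langle\bar Y\rangle\le\frac12\int_0^{T+\mu}B(s)^2\one_{|B(s)|<\bar h(s)}\,ds .
\]
Here $\bar h$ is given by \eqref{kh} with $\theta(s)=T+2\mu-s$, and we have used $\langle\bar Y\rangle(t)\le t+\mu$. Now \eqref{SD} follows from (d) and \eqref{occ}. In particular $n\eps\le CS/\ell$ is negligible.

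\medskip
\emph{Step 3: the target during reversals.} At every time $t$ in a reversal, endpoints included,
\begin{equation}\label{near}
|\bar Y(t)|\le h(0)+\Gamma .
\end{equation}
Indeed, if the preceding holding phase has positive length, then $|\tilde Y(t_i)|\le h(0)$. Otherwise $\tilde Y(t_{i-1})$ and $\tilde Y(t_i)$ have opposite signs, so $\tilde Y$ vanishes during the preceding reversal. In both cases \eqref{near} follows from the definition of $\Gamma$.

The variable $\Xi_0=\kappa^{-1}ns_0(h(0)+\Gamma)^2$ is negligible. Outside $G$ it is at most $Cn\ell s_0^2/\kappa\le o(1)S$, by \eqref{scales} and \eqref{n}. On $G$ it is at most $C(h(0)+\Gamma)^2/\kappa$, and (c) applies. By \eqref{near}, $\int_\rev\bar Y^2dt\le C\Xi_0$ is negligible too.

\medskip
\emph{Step 4: tracking in the holding phases.} Put $\bar q=q(\sigma\bar Y)$, so that $|\bar q-\tilde q|\le|\eta|$. For $p,q\ge\rho$ define
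\[
V(p,q)=\frac\eps\kappa\Big[\frac{(p-q)^2}p+\frac qp-1-\log\frac qp\Big]\ge0 .
\]
Then
\[
V_p=\frac\eps\kappa\frac{(p-q)(1+p+q)}{p^2},\qquad V_q=\frac\eps\kappa\frac{q-p}p\Big(2+\frac1q\Big),\qquad V_{qq}=\frac\eps\kappa\Big(\frac2p+\frac1{q^2}\Big).
\]
By \eqref{holding},
\[
V_p(p,\bar q)\,\dot p=-(p-\bar q)\Big[p-\bar q+\frac{(1+2p)(\bar q-\tilde q)}{1+p+\tilde q}\Big]\le-\frac12(p-\bar q)^2+2\eta^2 .
\]
Since $0\le q'\le1$, $q''=\rho^2q^{-3}\one_{x>0}$ and $V_q\le\eps(2q+1)/(\kappa\rho)$, we also have
\[
|\partial_xV(p,q(x))|\le\frac{3s_0}\kappa|p-q(x)|,\qquad\partial_x^2V(p,q(x))\le\frac\eps\kappa\Big(\frac2\rho+\frac4{\rho^2+x^2}\Big).
\]
The first holding phase starts with $V(p,\bar q)=0$. Each later one starts with $V(\rho,\bar q)\le2s_0\bar q^2/\kappa$, and by \eqref{near} these values add up to at most $4\Xi_0$. Applying the It\^o formula to $V(p,\bar q)$ in each holding phase and summing, we get
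\[
\frac12\int_\hold(p-\bar q)^2dt\le4\Xi_0+2\int_0^T\eta^2dt+\frac\eps\kappa\int_0^T\Big(\frac1\rho+\frac2{\rho^2+\bar Y^2}\Big)d\langle\bar Y\rangle+\cM(T),
\]
where $\langle\cM\rangle(T)\le o(1)\int_\hold(p-\bar q)^2dt$. The third term is negligible by \eqref{scales} and \eqref{thin}. So (b) shows that $\int_\hold(p-\bar q)^2dt$ is negligible. Since $\eps|\dot f|\le|p-\bar q|+|\eta|$ in holding phases, $\int_\hold\eps^2\dot f^2dt$ is negligible as well.

\medskip
\emph{Step 5: the lost information.} By \eqref{clock}, \eqref{SD} and Step 4, $\langle N\rangle(T)$ has finite size. Let $N^*=\sup_{t\le T}|N(t)|$ and $\bar N(t)=\sup_{s\le t}N(s)$. We use the classical identities
\[
N^2=\langle N\rangle+2\int N\,dN,\qquad(\bar N-N)^2=\langle N\rangle-2\int(\bar N-N)\,dN,
\]
the bound $\bar N^2\le2N^2+2(\bar N-N)^2$, and the same facts for $-N$. They give $(N^*)^2\le8\langle N\rangle(T)+\cM(T)$, where
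\[
\langle\cM\rangle(T)\le C(N^*)^2\langle N\rangle(T)\le o(1)(N^*)^2 .
\]
By (b), $(N^*)^2$ has finite size. Next,
\[
\int_0^TN^2dt=\int_0^T(T-t)\,d\langle N\rangle+2\int_0^T(T-t)N\,dN .
\]
The last term has quadratic variation at most $o(1)(N^*)^2$, so it is negligible by (a). By \eqref{cost}, the first term is at most $S/2+Cn\eps+T\int_\hold\eps^2\dot f^2dt$. Therefore
\begin{equation}\label{Nsq}
\int_0^TN^2dt\le S/2+\text{a negligible term}.
\end{equation}

\medskip
\emph{Step 6: the total tracking error.} Let $\Pi=|u|$ in reversals and $\Pi=|\bar Y|\one_{-h<\sigma\bar Y<0}$ in holding phases. We claim that
\begin{equation}\label{decomp}
|u-Y|\le|N|+\Pi+\mathcal E,\qquad\text{where }\int_0^T\mathcal E^2dt\text{ is negligible}.
\end{equation}
In reversals take $\mathcal E=|\bar Y|$ and use Step 3. In holding phases put $x=\sigma\bar Y$. Then
\[
\sigma(u-\bar Y)=(p-\bar q)+(q(x)-x^+)+x^-,\qquad x>-h+\rho-|\eta| ,
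\]
and in particular $x>-h$ outside $G$. So we may take
\[
\mathcal E=|p-\bar q|+\varphi(\bar Y)+\one_G(1+\Gamma),\qquad\varphi(x)=\frac{\rho^2}{\sqrt{\rho^2+x^2}}+\rho\one_{|x|\le h(0)} .
\]
As $\int\varphi^2dx\le C\rho^2h(0)=o(\delta)$, the claim follows from Step 4, \eqref{thin} and (c).

By \eqref{cost} we have $\int_0^T\Pi^2dt\le S/2+D$. So \eqref{SD} and \eqref{Nsq} give
\begin{equation}\label{sum}
\size\Big(\int_0^T(N^2+\Pi^2)dt\Big)\le\Theta_\mu .
\end{equation}
It remains to treat the cross term. First, $(\int_\rev\Pi\,dt)^2\le C(n\eps/\rho)^2\le Cn\eps$ is negligible. Second, $(\int_\hold\Pi\,dt)^2$ is at most $1$ and, by (d), has mean $O(h(0)^4)=o(\delta)$, so it is negligible too. For every $a>0$,
\[
2\int_0^T|N|\Pi\,dt\le a(N^*)^2+\frac1a\Big(\int_0^T\Pi\,dt\Big)^2 .
\]
Letting $a\to0$ after taking sizes, we see that the cross term is negligible. We combine this with \eqref{decomp}, \eqref{sum} and $(x+x')^2\le(1+a)x^2+(1+1/a)x'^2$, and again let $a\to0$. The result is
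\[
\size\Big(\int_0^T(u-Y)^2dt\Big)\le\Theta_\mu,\qquad\text{i.e.}\qquad\size(\langle M\rangle(T))\le\Theta_\mu/\Delta^2 .
\]

Finally, let $K>1$ and $K'=K/(K-1)$. Since $\E\exp(KM(T)-\frac{K^2}2\langle M\rangle(T))\le1$, H\"older's inequality and \eqref{loss} give
\[
\cL(\pi_\eps)\le\frac1{K'}\log\E\exp\Big(\frac{KK'}2\langle M\rangle(T)\Big).
\]
Hence $\limsup\cL(\pi_\eps)/\delta\le K\Theta_\mu/(2\Delta^2)$, and we let $K\downarrow1$. Since $\Theta_\mu\to\Theta$ as $\mu\to0$, this and Theorem \ref{lower} establish our main result:

\begin{theorem}[The exact asymptotic loss]\label{main}
Consider \eqref{wealth}--\eqref{obs} with constant coefficients, known initial wealth, exponential utility and $Z=v(T_0)$, where $T_0>T$. For each fixed $z\in\mathbb R$, and with $\eps=\gamma(T_0-T)\lambda$,
\[
\lim_{\eps\to0}\frac{\inf_{\pi\in\mathcal A}\cL(\pi)}{(\eps\log(1/\eps))^{3/4}}
=\frac{2^{-1/4}}{3(T_0-T)^2}\int_0^T(T-t)^{3/8}\,g_t\Big(z+\frac{\alpha T_0}\beta\Big)dt .
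\]
The portfolios \eqref{estim}--\eqref{reversal} attain this limit as first $\eps\to0$ and then $\mu\to0$.
\end{theorem}

\section{Examples}
\subsection{Separating estimation from control}
A natural rule is to hold the conditional mean of the ideal amount:
\begin{equation}\label{plug}
\pi(t)=\E_{P_z}[\pi^*(t)|\cR_t].
\end{equation}
This rule misses even the exponent in Theorem \ref{main}.

\begin{coro}
If $\pi_\eps\in\mathcal A$ satisfies \eqref{plug}, then $\eps^{-2/3}\cL(\pi_\eps)\to\infty$ as $\eps\to0$.
\end{coro}
\dproof
Otherwise \eqref{standing} holds along a sequence, with $\delta=\eps^{2/3}$ and $H=\eps^{1/9}\ell^{-4}$. By \eqref{density}, the density of $P_z$ with respect to $Q$ on $\mathcal F_t$ is proportional to $\exp(-Y(t)^2/(2(T_0-t)))$. So the Bayes rule gives
\[
u=\frac{T_0-t}{T_0-t+A}\,\hat Y,\qquad\text{and hence}\qquad|u-\hat Y|\le A|\hat Y|/\Delta .
\]
Put $a=\eps^{3/10}$. Since $\dot A\le1$, we have $\sup_{t\le\tau}A^2\le2\int_0^\tau A\,dt$. As $\delta/a^2\to0$, Lemma \ref{split} shows that $A\le a$ on $[0,T_1]$ with probability tending to $1$. On this event $\langle\hat Y\rangle(t)=t-A(t)$ increases by at most $2a$ on any subinterval of length $a$.

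Take a grid of mesh $a$. We use the conditional Gaussian law of $Y-\hat Y$ at the grid points, and the exponential martingale inequality for $Y$ and for $\hat Y$ between them. This gives
\[
Q\Big(\sup_{t\le T_1}|Y-\hat Y|>\eps^{1/8}\Big)\le o(1)+\frac Ca\exp\Big(-\frac{\eps^{1/4}}{Ca}\Big)\to0 .
\]
So $|u-Y|\le2\eps^{1/8}\le H$ a.e.\ on $[0,T_1]$, with probability tending to $1$. This contradicts Theorem \ref{over}, because $Y$ has a zero in $[0,T_1]$ with positive probability.
\fproof

We do not claim that the exponent $2/3$ is sharp.

\subsection{Unit noise and small risk aversion}
Take $\lambda=1$, as in \cite{DO2}, and let $\gamma\to0$. By Theorem \ref{main}, the capital which compensates the insider for not seeing prices is
\[
\frac1\gamma\inf_{\pi\in\mathcal A}\cL(\pi)=\Big(\frac{\Theta}{2\Delta^{5/4}}+o(1)\Big)\,\gamma^{-1/4}\Big(\log\frac1\gamma\Big)^{3/4},
\]
which tends to infinity. A trader without inside information needs no compensation, since her optimal amount $\alpha/(\gamma\beta^2)$ is constant.

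\end{document}
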